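# Information Theoretic Limits of Exact Recovery in Sub-hypergraph Models with Unknown Weight Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the communities of an $m$-uniform sub-hypergraph stochastic block model can be exactly recovered if the weight distributions are unknown and are only assumed to lie in a given class. For communities of linear size, we prove that exact recovery is equivalent to a supervised problem: learning, from $\binom nm$ labeled hyperedges, a function of the weight with small enough exponential loss. The equivalence loses only factors $1\pm\varepsilon$, and it holds for every class that is totally bounded in total variation. It yields thresholds in regimes where the threshold for known distributions cannot be attained. For Sobolev classes of smoothness $\beta$ we find the threshold with its exact constant. It equals the threshold for known distributions when $\beta\ge(m-1)/2$ and is polynomially larger otherwise. We also find the order of the threshold for arbitrary distributions on $M$ points.

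## 1 Introduction

Relations among several objects are naturally recorded as a hypergraph, and the hyperedges often carry weights. To detect communities, one must decide which weights are evidence that a group of nodes belongs together. The best choice is given by the likelihood ratio of the weight distributions, but these distributions are rarely known. They have to be learned from the same hypergraph whose communities are sought.

We study this problem in the $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM) of Liang, Ke and Honorio [15]. Among $n$ nodes there are $r$ communities of size $k$, and the other nodes are isolated. A set of $m$ nodes receives a weight from a distribution $P$ if it lies inside a community, and from a distribution $Q$ otherwise.

Sharp thresholds are known for binary graphs and hypergraphs [1, 13, 16, 21], and for weighted graphs with known $P,Q$ [4, 9, 12]. The algorithms of [2, 19, 20] attain such thresholds without knowing the distributions, under assumptions that make the distributions easy to learn. The estimators of [3, 15] accept arbitrary bounded weights but rely on a difference in means, and [15] observes that further knowledge of the distributions can improve the guarantee. This leaves two questions for a general class $\mathcal F$ of pairs $(P,Q)$:

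- (i) Which property of $\mathcal F$ decides whether exact recovery is possible?
- (ii) When the threshold for known distributions is out of reach, what replaces it?

Our first contribution answers (i). Exact recovery is possible precisely when a suitable function of one weight can be learned from hyperedges that come with their inside/outside labels, up to factors $1\pm\varepsilon$ in the sample size and the required gain. For the upper bound, we must use a learner that may fail completely if one label is wrong. For the lower bound, we must extract a function of one weight from an estimator that may combine the weights in any way.

Our second contribution answers (ii) for smooth densities and for weights with finitely many values. All results include graphs, which are the case $m=2$. We keep $m$ and $r$ fixed, take $k$ proportional to $n$, and do not restrict running time.

## 2 Preliminaries

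### 2.1 Notations

We write $Pg=\int g\,dP$. For densities $p,q$ of $P,Q$ with respect to a common measure, $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Constants $c,C>0$ and asymptotic notation may depend on fixed parameters, but never on $P$ and $Q$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability. Estimators and learners may be randomized.

### 2.2 Definitions

Let $Y$ be the set of unordered families of $r$ disjoint $k$-subsets of $[n]$, called communities. The remaining $s=n-rk$ nodes are isolated. A hyperedge is an $m$-subset of $[n]$. It is *inside*, or has label $1$, if it is contained in a community. Otherwise it is *outside* and has label $0$.

**Definition 2.1 ($m$-ShSBM).** Given $y^*\in Y$ and distributions $P,Q$ on $[0,1]$, the observation $\mathcal A=(\mathcal A_e)$ has independent entries, with $\mathcal A_e\sim P$ for inside hyperedges and $\mathcal A_e\sim Q$ for outside hyperedges.

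Throughout, $m\ge2$ and $r\ge1$ are fixed and $k/n$ has a positive limit. Either $s=0$ and $r\ge2$, or $s/n$ has a positive limit. The distributions may vary with $n$. Put

$$N=\binom nm,\qquad N_1=\binom{k-1}{m-1},\qquad w=\frac{r\binom km}{N},\qquad \tau=\frac{\log n}{N_1}\asymp\frac{n\log n}{N}.$$

The fraction $w$ of inside hyperedges stays bounded away from $0$ and $1$.

**Remark 1.** Since $P$ and $Q$ are arbitrary, this includes the planted block, densest sub-hypergraph and multipartite models of [15] with communities of linear size. Sparse hypergraphs correspond to a large atom at $0$.

**Definition 2.2 (Score and gain).** A *score* is a pair $F=(\alpha,f)$ with $\alpha\in(0,1)$ and $f:[0,1]\to\mathbb R$ measurable. If $s=0$, we require $\alpha=1/2$ and put $\kappa=2$. If $s>0$, we put $\kappa=1$. With $\varphi=e^{-(1-\alpha)f}$ and $\psi=e^{\alpha f}$, the *gain* of $F$ is

$$G(F)=G_{P,Q}(F)=\kappa\big[\alpha P(1-\varphi)+(1-\alpha)Q(1-\psi)\big].$$

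For $\alpha=1/2$, the gain measures the decrease in the exponential loss used in boosting [8]. Optimizing pointwise, the supremum of the gain is

$$G^*(P,Q)=\kappa\sup_\alpha\Big(1-\int p^\alpha q^{1-\alpha}\Big).$$

This equals $h^2(P,Q)$ if $s=0$. If $s>0$, it is at most $h^2(P,Q)$ by concavity in $\alpha$.

**Definition 2.3 (Learner).** A *sample* is a pair $Z=(b,X)$, where $b\sim\mathrm{Ber}(w)$, $X\sim P$ given $b=1$, and $X\sim Q$ given $b=0$. A *learner* maps independent samples to a score.

### 2.3 Problems

Let $\mathcal F=\mathcal F_n$ be a class of pairs $(P,Q)$. Estimators and learners know $\mathcal F$ but not the true pair.

**Definition 2.4.** Consider the infimum of $\mathbb P(\hat y(\mathcal A)=y^*)$ over $y^*\in Y$ and $(P,Q)\in\mathcal F$. Exact recovery over $\mathcal F$ is *possible* if this tends to $1$ for some estimator $\hat y$. It is *impossible* if this tends to $0$ for every estimator.

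**Definition 2.5.** The class $\mathcal F$ is *learnable with gain $g$ from $t$ samples* if some learner with $\lfloor t\rfloor$ samples outputs a score $F$ with $\inf_{(P,Q)\in\mathcal F}\mathbb P(G(F)\ge g)\to1$.

## 3 Main Results

### 3.1 Lower Bounds

We first show that every estimator of the communities gives rise to a learner.

**Theorem 3.1 (Lower bound with a prior).** *Draw $(P,Q)$ from any finitely supported prior, and draw $y^*$ independently and uniformly from $Y$. Suppose that an estimator recovers $y^*$ with probability $\pi_n$. For every fixed $\varepsilon\in(0,1)$, there is a learner with $\lfloor(1+\varepsilon)N\rfloor$ samples whose output satisfies*

$$\mathbb P\big(G(F)\ge(1-\varepsilon)\tau\big)\ge\pi_n-o(1),\qquad \mathbb E\,G(F)\ge\big((1-\varepsilon)\pi_n-o(1)\big)\tau .$$

Let $\bar P,\bar Q$ be the posterior means of $P,Q$ given these samples. The gain is linear in $(P,Q)$, so every learner has $\mathbb E\,G(F)\le\mathbb E\,G^*(\bar P,\bar Q)$. Hence

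$$\pi_n\le\frac{\mathbb E\,G^*(\bar P,\bar Q)}{(1-\varepsilon)\tau}+o(1).\tag{1}$$

**Corollary 3.1 (Minimax lower bound).** *Suppose that each $\mathcal F_n$ is totally bounded in total variation. If exact recovery over $\mathcal F$ is possible, then for every $\varepsilon\in(0,1)$ the class is learnable with gain $(1-\varepsilon)\tau$ from $(1+\varepsilon)N$ samples.*

No bound on the covering numbers is required. For example, the corollary applies to every class on a finite set of weights, however fast that set grows with $n$.

### 3.2 Upper Bound

For $\gamma\in(0,1/4)$, let $K=2\gamma^{-1}\log(1/\gamma)$. Call a score *regular* if $\alpha\in[\gamma,1-\gamma]$ and $|f|\le K$. The *reversal* of $(\alpha,f)$ is $(1-\alpha,-f)$. To *saturate* a list of scores, we add the scores $(\alpha,2^{-j}f)$ for $0\le j\le n$, their reversals, and the zero score $(1/2,0)$.

The algorithm runs the learner once for every hypothesis about the communities. One of these runs has entirely correct labels.

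> **Algorithm 1: Exact recovery from a learner**
>
> **Input:** $\mathcal A$, a learner using $t=\lfloor(1-\varepsilon)N\rfloor$ samples, a large constant $B$ and a small constant $\gamma$.
>
> Assign the nodes independently and uniformly to $B$ groups. Let $k'=(1-1/B)k$. For each group $W$, do the following.
>
> 1. Mark each hyperedge avoiding $W$ independently for validation with probability $\varepsilon/4$, and otherwise for training. Draw $t$ independent $\mathrm{Ber}(w)$ labels.
> 2. Let $\mathcal Z$ consist of all families of $r$ disjoint subsets of $[n]\setminus W$ with sizes within $n^{2/3}$ of $k'$. For each $z\in\mathcal Z$, pair each label with the weight of the next unused training hyperedge that has this label under $z$, and run the learner. Use the zero score if the hyperedges run out. Regularize the outputs by Lemma 4.1 and saturate them to obtain a list $\mathcal G$.
> 3. Let $\hat P_z,\hat Q_z$ be the empirical distributions of the validation weights that are inside and outside under $z$. Choose $(\hat z,\hat F)\in\mathcal Z\times\mathcal G$ to maximize $G_{\hat P_z,\hat Q_z}(F)$.
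> 4. Trim the sets of $\hat z$ to sets $\hat S_1,\dots,\hat S_r$ of size $\lfloor k'-n^{2/3}\rfloor$. For $v\in W$, let $T_i$ be the average of $\hat f(\mathcal A_e)$ over the hyperedges formed by $v$ and $m-1$ nodes of $\hat S_i$. Assign $v$ to the index with the largest $T_i$. If $s>0$ and $\max_iT_i\le\hat Q_{\hat z}\hat\psi-\hat P_{\hat z}\hat\varphi$, declare $v$ isolated instead.
>
> **Output:** the assignments, with the indices of different groups matched by the largest intersections of the sets $\hat S_i$.

**Theorem 3.2 (Upper bound).** *Let $\mathcal F$ be any class. If, for some fixed $\varepsilon\in(0,1)$, it is learnable with gain $(1+\varepsilon)\tau$ from $(1-\varepsilon)N$ samples, then exact recovery over $\mathcal F$ is possible by Algorithm 1.*

Corollary 3.1 and Theorem 3.2 answer question (i). For a class with one element, they give the threshold $G^*(P,Q)=\tau$ for known distributions.

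### 3.3 Thresholds for Specific Classes

We first consider weights whose pooled distribution $wP+(1-w)Q$ is uniform, as after a quantile transformation of continuous weights. The densities are then $1+(1-w)\theta$ and $1-w\theta$ for a function $\theta$ of mean zero. Write $\theta=\sum_{j\ge1}\theta_je_j$, where $e_j(x)=\sqrt2\cos(\pi jx)$. Let $\mathcal S(\beta,R,\delta)$ be the class of these pairs with

$$\sum_j j^{2\beta}\theta_j^2\le R^2,\qquad\|\theta\|_\infty\le\frac1{\log n},\qquad\|\theta\|_2\ge\delta .$$

For known $\theta$, the threshold is $\|\theta\|_2=\delta_0$, where $\delta_0^2=8\tau/\kappa$.

**Theorem 3.3 (Smooth densities).** *Fix $\beta,R>0$, let $c_\beta=2(2\beta+1)(4\beta+1)^{-1-1/(2\beta)}$, and put*

$$\delta_*=\begin{cases}\delta_0,&\beta\ge(m-1)/2,\\[4pt]\left(\dfrac{R^{1/\beta}\,\delta_0^2}{c_\beta\,w(1-w)N}\right)^{\beta/(4\beta+1)},&\beta<(m-1)/2.\end{cases}$$

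*For every fixed $\varepsilon\in(0,1)$, exact recovery over $\mathcal S(\beta,R,\delta)$ is possible if $\delta\ge(1+\varepsilon)\delta_*$ and impossible if $\delta\le(1-\varepsilon)\delta_*$.*

In the second case $\delta_*^2\asymp(\log n/n^{2m-1})^{2\beta/(4\beta+1)}$, which is polynomially larger than $\delta_0^2$. Thus the smoothness needed to match the known-distribution threshold grows with the order. Half a derivative suffices for graphs, while one derivative does not suffice for $m=4$.

Next, let $\mathcal M(M,\delta)$ be the class of all pairs supported on $M$ given points with $h^2(P,Q)\ge\delta^2$.

**Theorem 3.4 (Weights with $M$ values).** *For $2\le M\le N$, put*

$$\delta_*^2=\frac{n\log n+M^{3/4}(n\log n)^{1/4}}{N}.$$

*Exact recovery over $\mathcal M(M,\delta)$ is possible if $\delta/\delta_*\to\infty$ and impossible if $\delta/\delta_*\to0$.*

### 3.4 Comparison to the literature

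Liang, Ke and Honorio [15] allow growing $m,r$ and sublinear $k$, which we do not. Their upper bounds have unspecified constants and require different means. Our results give sharp constants and use any learnable difference between $P$ and $Q$.

For graphs with known distributions, the condition $G^*=\tau$ agrees with the Rényi threshold of [4, 12] when $s=0$, and with the Chernoff threshold of [9] when $r=1$. The closest work on unknown distributions is by Xu, Jog and Loh [19], who attain the known-distribution exponent on graphs in polynomial time. Their assumptions control the derivative of $(p-q)/h(P,Q)$, which limits how rough the difference can become as it shrinks. Theorem 3.3 identifies when smoothness of the densities themselves is enough. Lei, Zhang and Zhu [14] study multi-layer graphs with unknown layer signs, in a range where this ignorance leaves the order of the statistical threshold unchanged. For a two-component Gaussian mixture with unknown center, Ndaoud [17] finds a sharp threshold using a supervised lower bound. We know of no earlier characterization for general classes of edge weight distributions.

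Several tools are borrowed. Withholding groups of nodes is used in [9, 16]. Our lower bound adapts the ideas of hard-core sets [10] and of entropy increments under conditioning [18]. The extremal sequence in Theorem 3.3 is Ermakov's, from signal detection [7, 11]. The exponent $3/4$ also appears in Hellinger closeness testing [6], and hiding informative symbols among uninformative ones goes back to [5].

## 4 Proofs

We prove Theorem 3.2 here. The two lemmas below and the remaining results are proved in the appendix.

### 4.1 Proof of Theorem 3.2

**Lemma 4.1.** *There is a map $F\mapsto F'$ from scores to regular scores, independent of $P,Q$, such that $G(F')\ge(1-\gamma)^2G(F)$ whenever $G(F)\ge0$.*

**Lemma 4.2.** *Let $\mathcal G$ be the saturation of $e^{O(n)}$ regular scores. For distributions $P',Q'$, write $G'=G_{P',Q'}$ and $G'_{\max}=\max_{\mathcal G}G'$.*

*(a) Every $F\in\mathcal G$ satisfies $(P'+Q')f^2\le C(2G'_{\max}-G'(F)+\tau)$.*

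*(b) Let $\hat P,\hat Q$ be the empirical distributions of two sets of $\Omega(N)$ independent observations with average laws $P',Q'$. For any constant $C_0$, with probability at least $1-e^{-C_0n}$, every maximizer $\hat F$ of $G_{\hat P,\hat Q}$ on $\mathcal G$ satisfies*

$$G'_{\max}-G'(\hat F)+|(\hat P-P')\hat\varphi|+|(\hat Q-Q')\hat\psi|\le\frac{C(G'_{\max}+\tau)}{\sqrt{\log n}} .$$

Fix $(P,Q)\in\mathcal F$ and a group $W$. With probability $1-o(1)$, the restriction $z^*$ of $y^*$ belongs to $\mathcal Z$. For $B\ge4m/\varepsilon$, there are then enough training hyperedges for $z^*$ with probability $1-o(1)$. This run of the learner receives true samples, so with probability $1-o(1)$,

$$G_{\max}:=\max_{\mathcal G}G\ge(1-\gamma)^2(1+\varepsilon)\tau.\tag{2}$$

For $z\in\mathcal Z$, divide the hyperedges avoiding $W$ into four classes by their labels under $z$ and $z^*$. By Hoeffding's inequality and $|\mathcal Z|\le(r+1)^n$, with probability $1-o(1)$ the validation set contains a fraction $\varepsilon/4$ of each class, up to $o(N)$ hyperedges, for all $z$. We condition on the groups, the marks and $\mathcal G$, and assume these events. The validation weights remain independent.

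*The selected hypothesis is almost correct.* Among validation hyperedges, let $a$ be the fraction of those inside under $z$ that are truly outside. Let $a'$ be the fraction of those outside under $z$ that are truly inside. The average laws are $P_z=(1-a)P+aQ$ and $Q_z=(1-a')Q+a'P$. Counting inside hyperedges gives $wa=(1-w)a'+o(1)$.

For a regular score, put $g_1=\kappa\alpha(1-\varphi)$, $g_0=\kappa(1-\alpha)(1-\psi)$ and $\ell=-g_1-g_0$. Since $\varphi^\alpha\psi^{1-\alpha}=1$, we have $0\le\ell\le Cf^2$. Expanding gives

$$\begin{aligned}G_{P_z,Q_z}(F)&=(1-a-a')G(F)-aQ\ell-a'P\ell\\&=(a+a'-1)G(F^{\rm rev})-(1-a)P\ell-(1-a')Q\ell ,\end{aligned}\tag{3}$$

where $F^{\rm rev}$ is the reversal. Thus $G_{P_z,Q_z}(F)\le|1-a-a'|G_{\max}$ on $\mathcal G$.

Apply Lemma 4.2(b) to all $z$ by a union bound. The hypothesis $z^*$ reaches empirical gain $(1-o(1))G_{\max}$, and therefore

$$G_{P_{\hat z},Q_{\hat z}}(\hat F)\ge(1-o(1))G_{\max}.$$

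So $|1-a-a'|\to1$ for $\hat z$. Suppose that $a,a'\to1$ along a subsequence. Then $w\to1/2$, and $w\le(rk/n)^2$ gives $rk\ge0.7n$. Hence $\hat z$ and $z^*$ have $\Omega(n)$ non-isolated nodes in common, and some community of $\hat z$ shares $\Omega(n)$ nodes with a true community. This contradicts $a\to1$. We conclude that $a+a'\to0$, and (3) gives $G(\hat F)\ge(1-o(1))G_{\max}$.

If a set has fractions $x_1,\dots,x_r$ of its nodes in the true communities, then at most a fraction $\sum_jx_j^m\le\max_jx_j$ of its hyperedges are inside. Since $a\to0$, the sets $\hat S_i$ agree with the communities of $z^*$ up to $o(n)$ nodes. In particular, the final matching of indices is correct.

*Every withheld node is classified correctly.* Lemma 4.2(a) gives $(P+Q)\hat f^2=O(G_{\max})$. The identities $(P-Q)g_1=G+Q\ell$ and $(Q-P)g_0=G+P\ell$ then give

$$|(P-Q)\hat\varphi|+|(P-Q)\hat\psi|=O(G_{\max}).\tag{4}$$

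Write $\alpha=\hat\alpha$, $u_1=P(1-\hat\varphi)$ and $u_0=Q(1-\hat\psi)$. By (4) and Lemma 4.2(b), the threshold in step 4 is $u_1-u_0+o(G_{\max})$.

For $v\in W$, each $T_i$ averages $N'=(1+o(1))(1-1/B)^{m-1}N_1$ weights that are independent of steps 1–3. If $i$ is the true index of $v$, all but a fraction $o(1)$ of them have law $P$. For any other index $j$, all but a fraction $o(1)$ have law $Q$. By (4) and $x\le e^{x-1}$,

$$\mathbb E\,e^{-(1-\alpha)N'T_i}\le e^{-N'(u_1-o(G_{\max}))},\qquad\mathbb E\,e^{\alpha N'T_j}\le e^{-N'(u_0-o(G_{\max}))}.$$

If $s=0$, then $\alpha=1/2$ and $u_1+u_0=G(\hat F)$. Markov's inequality bounds $\mathbb P(T_j\ge T_i)$ by $e^{-(1-o(1))N'G_{\max}}$. If $s>0$, the same bound holds for the probability that $T_i$ or $T_j$ falls on the wrong side of the threshold, because

$$u_1-(1-\alpha)(u_1-u_0)=u_0+\alpha(u_1-u_0)=G(\hat F).$$

By (2), this bound is at most $n^{-1-\varepsilon/2}$ when $B$ is large and $\gamma$ is small. A union bound over nodes, indices and groups completes the proof. ∎

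## 5 Future work

Algorithm 1 takes exponential time. The computational gap in [14] suggests that an efficient learner need not yield an efficient estimator, and it would be useful to know for which classes it does. Our argument also uses that $\log|Y|=O(n)$ is negligible next to $n\log n$. This fails for $k=n^{c}$ with $c<1$, where $\log|Y|$ is of the same order as $rk\log n$. That regime and the case of growing $m$ are not covered here.

## A Detailed Proofs

We repeatedly use the following fact. For a bounded function $g$, the score $F_g=(1/2,\,2\operatorname{arsinh}g)$ has $\varphi=\sqrt{1+g^2}-g$ and $\psi=\sqrt{1+g^2}+g$. Therefore

$$G(F_g)\ge\frac\kappa2\Big[(P-Q)g-\frac12(P+Q)g^2\Big].\tag{5}$$

### A.1 Proof of Lemma 4.1

If $\alpha<\gamma$, replace the score by $(\gamma,\alpha f/\gamma)$. This preserves $\psi$ and replaces $\varphi$ by $\varphi^x$, where $x=\alpha(1-\gamma)/(\gamma(1-\alpha))<1$. Since $1-\varphi^x\ge x(1-\varphi)$, the new gain is at least $(1-\gamma)/(1-\alpha)$ times the old one. The case $\alpha>1-\gamma$ is symmetric.

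Now let $\alpha\in[\gamma,1-\gamma]$, and put $\tilde\varphi=\gamma+(1-\gamma)\varphi$ and $\tilde\psi=\gamma+(1-\gamma)\psi$. Concavity of the geometric mean gives $\tilde\varphi^\alpha\tilde\psi^{1-\alpha}\ge1$. So the interval $[-(\log\tilde\varphi)/(1-\alpha),\,(\log\tilde\psi)/\alpha]$ is nonempty at every point. Let $f'$ be its element closest to zero. Then $|f'|\le K$, because $\tilde\varphi,\tilde\psi\ge\gamma$. Also $\varphi'\le\tilde\varphi$ and $\psi'\le\tilde\psi$, so this step retains a fraction $1-\gamma$ of the gain. ∎

### A.2 Proof of Lemma 4.2

For a regular score,

$$2G'(\alpha,f/2)-G'(\alpha,f)=\kappa\big[\alpha P'(1-\sqrt\varphi)^2+(1-\alpha)Q'(1-\sqrt\psi)^2\big]\ge c(P'+Q')f^2 .$$

This proves (a) when $(\alpha,f/2)\in\mathcal G$. Otherwise $|f|\le2^{-n}K$, and (a) follows from $G'_{\max}\ge0$.

Let $V=(P'+Q')f^2$. Apply Bernstein's inequality to $\varphi-1$ and $\psi-1$, with a union bound over $\mathcal G$. With the stated probability, every $F\in\mathcal G$ satisfies

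$$|(\hat P-P')\varphi|+|(\hat Q-Q')\psi|\le C\Big(\sqrt{\frac{Vn}N}+\frac nN\Big)\le\zeta\big(2G'_{\max}-G'(F)+\tau\big),$$

where $\zeta=O(1/\sqrt{\log n})$. The last step uses (a) and $n/N\asymp\tau/\log n$. The left side bounds the error of the empirical gain. Comparing $\hat F$ with a maximizer of $G'$ gives

$$(1-\zeta)\big(G'_{\max}-G'(\hat F)\big)\le2\zeta(G'_{\max}+\tau).$$

The two displays imply (b). ∎

### A.3 Proof of Theorem 3.1

After rescaling $\varepsilon$, we may use $(1+4\varepsilon)N$ samples and aim for gain $(1-2\varepsilon)\tau$. Take $\gamma=\varepsilon/20$. Write $\omega=(P,Q)$, let $\mu_\omega$ be the law of one sample, and let $\mathbb P$ be the joint law of $\omega,Z_1,Z_2,\dots$. By randomly permuting the nodes before applying $\hat y$ and then undoing the permutation, we may assume that $\hat y$ is equivariant. We may then fix $y^*$.

We build a list of scores and show that recovery fails on the event that the list contains no good score.

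**Step 1: The learner.** Say that a regular score *covers* $\omega$ if its gain under $\omega$ is at least $(1-\varepsilon)\tau$. Let $t_*=\lfloor(1+3\varepsilon)N\rfloor$, and compute the posterior given $Z_{\le t_*}$. As long as some regular score covers previously uncovered pairs of posterior mass at least $n^{-m}$, add one such score to the list. The support of the prior has finitely many subsets, so we can choose from a fixed finite set of scores in a fixed order. The list has length at most $n^m$ and is a symmetric function of the samples.

Let $H$ be the event that $\omega$ remains uncovered, and let $\eta=\mathbb P(H)$. Every regular score $F$ computed from $Z_{\le t_*}$ satisfies

$$\mathbb P(H\text{ and }F\text{ covers }\omega)\le n^{-m}.\tag{6}$$

The learner saturates the list and maximizes the empirical gain on $\lfloor\varepsilon N\rfloor$ further samples. By Lemma 4.2, except with probability $O(e^{-n})$, its gain is at least $-o(\tau)$, and at least $(1-2\varepsilon)\tau$ outside $H$. Regular scores have bounded gain. It therefore suffices to prove

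$$\pi_n\le1-\eta+o(1).\tag{7}$$

Passing to a subsequence, we may assume that $\eta$ is bounded away from zero. Let $\mathbb P_1=\mathbb P(\cdot\mid H)$. Under $\mathbb P_1$, the first $t_*$ samples are exchangeable.

**Step 2: Labels are hard to predict under $\mathbb P_1$.** For $t<t_*$, define

$$\xi_t(x)=\mathbb P_1(b_{t+1}=1\mid X_{t+1}=x,Z_{\le t}),\qquad R_t(1,x)=\frac{\xi_t(x)}w,\qquad R_t(0,x)=\frac{1-\xi_t(x)}{1-w},$$

$$I(t)=\mathbb E_1\log R_t(Z_{t+1})=\mathbb E_1\,\mathrm{KL}\big(\mathrm{Ber}(\xi_t(X_{t+1}))\,\|\,\mathrm{Ber}(w)\big).$$

Exchangeability and convexity show that $I(t)$ is nondecreasing. We claim that

$$I(t)=O(\tau)\qquad\text{for }t\le t_0:=\lfloor(1+2\varepsilon)N\rfloor.\tag{8}$$

Let $\bar p,\bar q$ be densities of the $\mathbb P_1$-posterior means of $P,Q$ given $Z_{\le t_*}$. For $g=(\bar p-\bar q)/(\bar p+\bar q)$, the score $F_g$ is regular. Gains are at most $2$, so (5) and (6) give

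$$\frac14\,\mathbb E_1\int\frac{(\bar p-\bar q)^2}{\bar p+\bar q}\le\mathbb E_1G(F_g)\le\tau+\frac{2n^{-m}}\eta=O(\tau).$$

Since $wR_t(1,\cdot)+(1-w)R_t(0,\cdot)=1$, the Cauchy–Schwarz inequality yields

$$\mathbb E_1\,\mu_\omega\sqrt{R_t}\le\mathbb E_1\int\sqrt{w\bar p^2+(1-w)\bar q^2}\le1+\mathbb E_1\int\frac{(\bar p-\bar q)^2}{\bar p+\bar q}=1+O(\tau).$$

The product $\prod_{t=t_0}^{t_*-1}\sqrt{R_t(Z_{t+1})}/\mu_\omega\sqrt{R_t}$, with $0/0=1$, has $\mathbb P$-expectation $1$. Its $\mathbb P_1$-expectation is therefore at most $1/\eta$. Taking logarithms and using Jensen's inequality,

$$\frac12\sum_{t=t_0}^{t_*-1}I(t)\le\log(1/\eta)+(t_*-t_0)\,O(\tau).$$

Monotonicity and $1/N=o(\tau)$ give (8).

**Step 3: A window in which little is learned.** Let $\Delta=\lfloor N/\log^3n\rfloor$. There are $\Omega(\log^3n)$ disjoint windows $(t,t+\Delta]$ between $(1+\varepsilon)N$ and $t_0$. For each, let $\mathbb P_2$ be the law that draws $(\omega,Z_{\le t})$ from $\mathbb P_1$ and then draws the window independently from $\mu_\omega$.

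By the chain rule, the divergences $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)$ on $(\omega,Z_{\le t+\Delta})$ sum over the windows to at most $\log(1/\eta)$. By (8), the increments of $I$ sum to $O(\tau)$. Hence we can fix a window with

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=o(1),\qquad I(t+\Delta)-I(t)=O(\tau/\log^3n).$$

Write $\xi=\xi_t$. Take disjoint sets $B_1,B_2$ of indices in the window with $|B_1|=C_1N_1$ and $|B_2|=\lfloor N_1/\log^2n\rfloor$. The integer constant $C_1$ is chosen in Step 5.

Define a third law $\mathbb P_3$ on $Z_{\le t+\Delta}$. Draw the samples from $\mathbb P_1$, and then independently redraw $b_i\sim\mathrm{Ber}(\xi(X_i))$ for $i\in B_1$ and $b_i\sim\mathrm{Ber}(w)$ for $i\in B_2$. Expand $\mathrm{KL}(\mathbb P_1\|\mathbb P_3)$ by the chain rule over the redrawn labels. Each term can only increase if we condition on all the other labels. By exchangeability,

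$$\mathrm{KL}(\mathbb P_1\|\mathbb P_3)\le|B_1|\big(I(t+\Delta)-I(t)\big)+|B_2|\,I(t+\Delta)=o(1).$$

By Pinsker's inequality, the three laws of $Z_{\le t+\Delta}$ are within $o(1)$ of each other in total variation.

**Step 4: A cheap tilt that hides the labels.** In the rest of the proof, put

$$\nu=wP+(1-w)Q,\qquad p=\xi/w,\qquad q=(1-\xi)/(1-w),\qquad f=\log(p/q).$$

Let $\bar f$ be $f$ clipped to $[-K,K]$, and let $V=\nu\bar f^2$. We first show that, for a function $g$ determined by $Z_{\le t}$ with $|g|\le C|\bar f|$,

$$Pg=\nu(pg)+o_{\mathbb P}(\tau),\qquad Qg=\nu(qg)+o_{\mathbb P}(\tau)\qquad\text{under }\mathbb P_2.\tag{9}$$

Since $|\bar f|\le C|\xi-w|$, Pinsker's inequality and (8) give $\mathbb E_1\sum_{i\in B_1}\bar f(X_i)^2=O(\log n)$. So this sum is $O_{\mathbb P}(\log n)$ under all three laws. Under $\mathbb P_2$, given $(\omega,Z_{\le t})$, it has mean $|B_1|V$ and variance at most $K^2|B_1|V$. Chebyshev's inequality gives $|B_1|V=O_{\mathbb P}(\log n)$.

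Now let $U=\sum_{i\in B_1}(b_i-\xi(X_i))g(X_i)$. Under $\mathbb P_3$, its terms are independent and centered given $Z_{\le t}$ and the $X_i$. Thus $U=O_{\mathbb P}(\sqrt{\log n})$ under all three laws. Under $\mathbb P_2$, it has conditional variance at most $C|B_1|V$ and conditional mean

$$|B_1|\,w\,\big(Pg-\nu(pg)\big)=-|B_1|(1-w)\big(Qg-\nu(qg)\big).$$

This mean is therefore $O_{\mathbb P}(\sqrt{\log n})$, which proves (9).

For $\alpha\in[\gamma,1-\gamma]$, define

$$\varphi_\alpha=e^{-(1-\alpha)\bar f}\,\mathbb I_{\{|f|\le K\}},\qquad\psi_\alpha=e^{\alpha\bar f}\,\mathbb I_{\{|f|\le K\}},\qquad\text{so that }\;p\varphi_\alpha=q\psi_\alpha.\tag{10}$$

With $\chi(x)=x\log x-x+1$, let $d_1(\alpha)=\nu(p\chi(\varphi_\alpha))$ and $d_0(\alpha)=\nu(q\chi(\psi_\alpha))$. Direct calculation gives

$$d(\alpha):=\alpha d_1(\alpha)+(1-\alpha)d_0(\alpha)=\nu\big(\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}\mathbb I_{\{|f|\le K\}}\big).$$

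We have $d(1/2)\ge cV$, because $\max(p,q)\ge1$. Moreover, $d_1'=-(1-\alpha)\nu(\bar f^2p\varphi_\alpha)$, $d_0'=\alpha\nu(\bar f^2p\varphi_\alpha)$ and $d_0,d_1\le CV$. So $d,d_0,d_1$ are $CV$-Lipschitz in $\alpha$.

By (9), the gain $G(\alpha,\bar f)$ equals, up to $o_{\mathbb P}(\tau)$,

$$\kappa\,\nu\big(\alpha p(1-e^{-(1-\alpha)\bar f})+(1-\alpha)q(1-e^{\alpha\bar f})\big).$$

Where $|f|\le K$, this integrand equals that of $d(\alpha)$. Where $f>K$, it is at least $\alpha p+(1-\alpha)q-pe^{-\gamma K}$, and $pe^{-\gamma K}=\gamma^2p\le\gamma\alpha p$. The case $f<-K$ is symmetric. Thus

$$G(\alpha,\bar f)\ge\kappa(1-\gamma)d(\alpha)-o_{\mathbb P}(\tau).$$

Let $\Lambda=\{1/2\}$ if $s=0$. If $s>0$, let $\Lambda$ be a fixed finite grid in $[\gamma,1-\gamma]$ containing $1/2$. By (6), with $\mathbb P_2$-probability $1-o(1)$,

$$\kappa(1-\gamma)d(\alpha)\le(1-\varepsilon+o(1))\tau\qquad\text{for all }\alpha\in\Lambda.\tag{11}$$

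In particular $V\le C_2\tau$, where $C_2$ depends on neither the grid nor $C_1$. Choose the grid so fine that, when $V\le C_2\tau$, moving to the nearest grid point changes $d,d_0,d_1$ by at most $\gamma\tau$.

Let $P^\alpha=\varphi_\alpha P/P\varphi_\alpha$ and $Q^\alpha=\psi_\alpha Q/Q\psi_\alpha$. Their *cost* is the sum of $\mathrm{KL}(P^\alpha\|P)$ and $\mathrm{KL}(Q^\alpha\|Q)$ if $s=0$, and the maximum of the two if $s>0$. Call $\alpha$ *admissible* if $V\le C_2\tau$ and the cost is at most $(1-\varepsilon/3)\tau$. We claim that some $\alpha\in\Lambda$ is admissible with $\mathbb P_2$-probability $1-o(1)$.

The bound on $V$ gives $P\varphi_\alpha=1+o(1)$ and $Q\psi_\alpha=1+o(1)$. By $-x\log x\le1-x$ and (9),

$$\mathrm{KL}(P^\alpha\|P)\le\frac{P\chi(\varphi_\alpha)}{P\varphi_\alpha}=d_1(\alpha)+o_{\mathbb P}(\tau),$$

and likewise for $Q$ and $d_0$. If $s=0$, the claim follows from (11), since $d_1+d_0=2d$ at $\alpha=1/2$.

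If $s>0$, some $\alpha\in[\gamma,1-\gamma]$ has $\max(d_0,d_1)\le d/(1-\gamma)$. Indeed, take a point where $d_0=d_1$ if there is one. Otherwise take $\alpha=\gamma$ if $d_0>d_1$ throughout, and $\alpha=1-\gamma$ if $d_1>d_0$ throughout. At the nearest grid point, (11) and $\gamma=\varepsilon/20$ give $\max(d_0,d_1)\le(1-\varepsilon/2)\tau$. This proves the claim.

**Step 5: Tilting a few nodes is undetectable.** Fix an integer $J$. Let $S_1$ be a community. Let $S_2$ be another community if $s=0$, and the set of isolated nodes if $s>0$. Take disjoint sets $T_1,\dots,T_J\subset S_1$ and $T_{J+1},\dots,T_{2J}\subset S_2$ of size $\lfloor n/\log^4n\rfloor$, with union $T$.

Construct $\mathcal A$ as follows. Hyperedges avoiding $T$ take their weights, in order, from the samples in $Z_{\le t}$ with the right label. Hyperedges meeting $T$ receive fresh weights from $P$ or $Q$. Under $\mathbb P$, this produces the model, apart from an event of probability $o(1)$ on which the samples run out. The $\mathbb P_2$-law of $(\omega,Z_{\le t})$ has density at most $1/\eta$ with respect to $\mathbb P$. Hence

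$$1-\pi_n\ge\eta\,\mathbb P_2(\hat y(\mathcal A)\ne y^*)-o(1).\tag{12}$$

For $\alpha\in\Lambda$, we construct a second tensor $\mathcal A^\alpha$ from the samples alone. It agrees with $\mathcal A$ on hyperedges avoiding $T$. Choose $v_j\in T_j$ uniformly for each $j\le2J$, and divide the hyperedges meeting $T$ into three groups, each with its own pool of samples.

1. The first group consists of the hyperedges formed by a chosen node and $m-1$ nodes of $S_1\setminus T$. If $s=0$, it also contains those formed by a chosen node and $m-1$ nodes of $S_2\setminus T$. Its pool is obtained by keeping each $i\in B_1$ independently, with probability $e^{-K}(1-w)\varphi_\alpha(X_i)$ if $b_i=1$ and $e^{-K}w\psi_\alpha(X_i)$ if $b_i=0$.
2. The second group consists of the hyperedges containing a chosen node and another node of $T$. Its pool is $B_2$.
3. The third group contains the other hyperedges meeting $T$. Its pool is the window without $B_1\cup B_2$.

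In each group, assign samples with the right label to the hyperedges uniformly without replacement. If a pool runs out, count the estimator as failing.

Under $\mathbb P_2$, condition on a value of $(\omega,Z_{\le t})$ for which $\alpha$ is admissible. The groups have sizes at most $4JN_1$, $O(N_1/\log^4n)$ and $O(N/\log^4n)$. For large $C_1$, the pools therefore suffice with probability $1-o(1)$. Given the chosen nodes, the assigned weights are then independent. Their laws are $P^\alpha,Q^\alpha$ in the first group and $P,Q$ in the others.

For $v\in T$, let $L_v$ be the likelihood ratio, tilted against untilted, of the hyperedges at $v$ that belong to the first group when $v$ is chosen. These hyperedge sets are disjoint for different $v$. The density of $\mathcal A^\alpha$ relative to $\mathcal A$ is

$$\prod_{j=1}^{2J}\Big(\frac1{|T_j|}\sum_{v\in T_j}L_v\Big).$$

Under the tilt, $\log L_v$ has mean at most $(1-\varepsilon/3)\log n$ and variance $O(N_1V)=O(\log n)$. Hence, under the untilted law, $L_v\mathbb I_{\{L_v\le n^{1-\varepsilon/4}\}}$ has mean $1-o(1)$ and variance at most $n^{1-\varepsilon/4}=o(|T_j|)$. The $L_v$ are independent with mean $1$, so each factor above tends to $1$ in $L^1$. The factors are independent, and thus the conditional laws of $\mathcal A$ and $\mathcal A^\alpha$ are within $o(1)$ in total variation. By Steps 3 and 4,

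$$\mathbb P_2(\hat y(\mathcal A)=y^*)\le\sum_{\alpha\in\Lambda}\mathbb P_3(\hat y(\mathcal A^\alpha)=y^*)+o(1).\tag{13}$$

**Step 6: The chosen nodes cannot be classified.** Under $\mathbb P_3$, condition on all the $X_i$, the labels outside $B_1\cup B_2$, the set of kept indices and the chosen nodes. By (10), the labels in the first pool are independent fair coins. Those in the second pool are independent $\mathrm{Ber}(w)$. Condition also on the number of ones in each pool, and suppose that the pools suffice. In each of the first two groups, the assignment of samples is then a uniformly random injection from the group to its pool.

Let $\sigma$ be any product of the transpositions $(v_j\;v_{J+j})$, $j\le J$. It maps each group to itself and fixes every hyperedge avoiding $T$. A hyperedge of the third group is either fixed, or is outside both before and after applying $\sigma$. So the conditional law of $\mathcal A^\alpha$ is invariant under $\sigma$.

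By equivariance, $\hat y$ outputs each of the $2^J$ distinct hypotheses $\sigma y^*$ with the same probability. The right side of (13) is therefore at most $|\Lambda|2^{-J}+o(1)$. Since $\Lambda$ does not depend on $J$, the left side tends to zero. Then (12) gives (7). ∎

### A.4 Proof of Corollary 3.1

Choose a finite $n^{-2m}$-net $\mathcal F_n'\subset\mathcal F_n$ in total variation. By Theorem 3.1 with $\varepsilon/2$, for every prior on the net some learner reaches gain $(1-\varepsilon/2)\tau$ with probability $1-o(1)$. Its output is regular by construction. The $o(1)$ is uniform, since the theorem applies to every sequence of priors.

The vectors of success probabilities of randomized learners with regular outputs form a convex subset of $[0,1]^{\mathcal F_n'}$. The finite-dimensional minimax theorem gives one learner that succeeds with probability $1-o(1)$ at every point of the net. Moving from a pair in $\mathcal F_n$ to a nearest net point changes the law of the samples by $O(Nn^{-2m})=o(1)$. It changes the gain of any regular score by $O(n^{-2m})=o(\tau)$. ∎

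### A.5 Proof of Theorem 3.3

By monotonicity, assume that $\delta/\delta_*$ is a constant different from $1$. Put $\sigma_t^2=1/(w(1-w)t)$ and $b_i'=(b_i-w)/(w(1-w))$. Each $X_i$ is uniform, with $\mathbb E[b_i'\mid X_i]=\theta(X_i)$ and $\mathbb E[b_i'^2\mid X_i]=(1+o(1))/(w(1-w))$.

**Upper bound.** From $t\asymp N$ samples, compute $\hat\theta_j=t^{-1}\sum_ib_i'e_j(X_i)=\theta_j+\zeta_j$. For finitely many nonzero $\lambda_j\in[0,1]$, take $g=\frac12\sum_j\lambda_j\hat\theta_je_j$. By (5),

$$G(F_g)\ge\frac\kappa8\Big[2\sum_j\lambda_j\theta_j\hat\theta_j-(1+o(1))\sum_j\lambda_j^2\hat\theta_j^2\Big].$$

Let $W=\sum_j\lambda_j\theta_j^2$ and $U=\sigma_t^2\sum_j\lambda_j^2$. The terms linear in $\zeta$ have mean zero and variance $O(W/N)$.

The sum $\sum_j\lambda_j^2\zeta_j^2$ has mean at most $(1+o(1))U$. It is the squared norm of an average of $t$ independent centered vectors, each with squared norm $O(\sum_j\lambda_j^2)$ and with covariance of operator norm $O(1)$. Its diagonal and off-diagonal parts thus have variances $O(U^2/N)$ and $O(U/N)$. Since $1/N=o(\tau)$, with probability $1-o(1)$ uniformly over the class,

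$$G(F_g)\ge\frac\kappa8\Big[(1-o(1))\sum_j(2\lambda_j-\lambda_j^2)\theta_j^2-(1+o(1))U\Big]-o(\tau).\tag{14}$$

If $\beta\ge(m-1)/2$, take $\lambda_j=\mathbb I_{\{j\le n\}}$. Both $U$ and $\sum_{j>n}\theta_j^2\le R^2n^{-2\beta}$ are $o(\tau)$. The gain is then at least $(1-o(1))(\delta/\delta_*)^2\tau$.

If $\beta<(m-1)/2$, let $M=((4\beta+1)R^2/\delta^2)^{1/(2\beta)}$ and $a_j=(1-(j/M)^{2\beta})_+$. Riemann sums give

$$\sum_ja_j\sim\frac{2\beta M}{2\beta+1},\qquad\sum_jj^{2\beta}a_j\sim\frac{M^{2\beta}}{4\beta+1}\sum_ja_j,\qquad\sum_ja_j^2\sim\frac{4\beta}{4\beta+1}\sum_ja_j.\tag{15}$$

Every member of the class has $\sum_ja_j\theta_j^2\ge\delta^2-R^2M^{-2\beta}=4\beta\delta^2/(4\beta+1)=:D$. Take $\lambda_j=\lambda a_j$, where $\lambda=D/(\sigma_t^2\sum_ja_j^2)\asymp\tau/\delta^2\to0$. Then (14) and (15) give

$$G(F_g)\ge(1-o(1))\frac{\kappa D^2}{8\sigma_t^2\sum_ja_j^2}=(1-o(1))\frac tN\,x\tau,\qquad x:=(\delta/\delta_*)^{4+1/\beta}.\tag{16}$$

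In both cases, if $\delta>\delta_*$, Theorem 3.2 applies with $t/N$ close enough to $1$.

**Lower bound.** Let $\delta<\delta_*$. For $\|\theta\|_\infty\le1/\log n$, Taylor expansion gives

$$G^*=(1+o(1))\,\kappa\|\theta\|_2^2/8.\tag{17}$$

If $\beta\ge(m-1)/2$, Theorem 3.1 applied to the single pair with $\theta=\delta e_1$ gives $\pi_n\to0$.

Otherwise, fix a small $\varepsilon>0$ and redefine $a_j$ with $(1-\varepsilon)M$ in place of $M$. Let $v_j=\delta^2a_j/\sum_ia_i$, and let $\theta_j=\pm\sqrt{v_j}$ with independent fair signs. Then $\|\theta\|_2=\delta$, and (15) gives the smoothness constraint for large $n$. Hoeffding's inequality on a polynomially fine grid shows that $\|\theta\|_\infty>1/\log n$ has probability at most $e^{-n^c}$. Replace $\theta$ by zero on that event. This prior puts mass $1-o(1)$ on the class.

Condition on all signs except the $j$th. Except with probability $2e^{-n^c}$, neither value of this sign causes a replacement. Let $\mu_\pm$ be the two resulting laws of one sample. Given $t$ samples, the posterior mean of the sign has second moment

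$$\frac12\int\frac{(d\mu_+^{\otimes t}-d\mu_-^{\otimes t})^2}{d\mu_+^{\otimes t}+d\mu_-^{\otimes t}}\le h^2(\mu_+^{\otimes t},\mu_-^{\otimes t})\le t\,h^2(\mu_+,\mu_-)=(1+o(1))\frac{v_j}{\sigma_t^2}.$$

By Jensen's inequality, the posterior mean $\bar\theta$ satisfies $\mathbb E\|\bar\theta\|_2^2\le(1+o(1))\sum_jv_j^2/\sigma_t^2+o(\tau)$. Apply (17) to $\bar\theta$ and use (15). Every learner with at most $(1+4\varepsilon)N$ samples then has expected gain at most $(x+O(\varepsilon)+o(1))\tau$.

On the other hand, regularize the score in (16) with $t=N$, and add it to the list of Step 1 in Section A.3 just before the selection. By (7), the resulting learner has expected gain at least $(\pi_n+(1-\pi_n)x-O(\varepsilon)-o(1))\tau$. Therefore $(1-x)\pi_n\le O(\varepsilon)+o(1)$. Since $x<1$ and $\varepsilon$ is arbitrary, exact recovery is impossible. ∎

### A.6 Proof of Theorem 3.4

Put $L=n\log n$ and $T=N\delta^2$.

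**Upper bound.** Take two independent batches of samples with sizes $\mathrm{Poisson}(N/4)$. They fit within $3N/4$ samples with probability $1-o(1)$. For a point $a$, let $n_a$ be its count in the first batch. Let $S_a$ be the sum of the $b_i'$ of Section A.5 over its occurrences in the second batch. These variables are independent. Put

$$\lambda_a=\mathbb En_a,\qquad D_a=\mathbb ES_a=\frac N4(P_a-Q_a),\qquad W=\sum_a\frac{D_a^2}{1+\lambda_a}.$$

We have $|D_a|\le C\lambda_a$ and $\operatorname{Var}S_a\le C\lambda_a$. The variable $(1+n_a)^{-1}$ has mean at least $(1+\lambda_a)^{-1}$ and second moment at most $C(1+\lambda_a)^{-2}$. By the Poisson Poincaré inequality, its variance is at most $C(1+\lambda_a)^{-3}$.

It follows that $\sum_aD_aS_a/(1+n_a)$ has mean at least $W$ and variance $O(W)$, while $\sum_a\lambda_aS_a^2/(1+n_a)^2$ has mean $O(W+M)$. Let $g(a)=\rho S_a/(1+n_a)$. If $W\to\infty$, then (5) gives, with probability $1-o(1)$,

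$$N\,G(F_g)\ge c\rho W-\rho^2O_{\mathbb P}(W+M).$$

The numbers $u_a=D_a^2/\lambda_a$ satisfy $u_a\le C\lambda_a$ and $\sum_au_a\ge T/4$. By convexity,

$$W\ge c\sum_a\frac{u_a^2}{1+u_a}\ge c'W_0,\qquad W_0:=\frac{T^2}{T+M}.$$

If $\delta/\delta_*\to\infty$, then $W_0^2/(W_0+M)\asymp\min(T,T^4/M^3)\gg L$. Choose $\rho=\rho_nW_0/(W_0+M)$ with $\rho_n\to0$ slowly enough. Then $G(F_g)/\tau\to\infty$ in probability, uniformly over the class, and Theorem 3.2 applies.

**Lower bound.** Let $\delta/\delta_*\to0$. If $M\le L$, then $\delta^2=o(\tau)$, and we apply (1) to a single pair with $h^2=\delta^2$.

If $M>L$, then $u:=4T/M\to0$. Give each of the first $M-1$ points, independently and uniformly, one of the three types

$$(P_a,Q_a)=\Big(\frac1{2N},\frac1{2N}\Big),\qquad\Big(\frac uN,0\Big),\qquad\Big(0,\frac uN\Big).$$

The last point receives the remaining masses, which are at least $1/2$. With probability $1-o(1)$, at least $M/4$ points have the second or third type, so $h^2\ge\delta^2$.

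Condition on at most $2N$ samples and on the types of all points other than $a$. Let $U,V$ count the occurrences of $a$ with labels $1,0$. The likelihood of a type is proportional to $P_a^UQ_a^V$ times a factor from the last point, which lies in $[e^{-CN(P_a+Q_a)},1]$. If $U+V\ge1$, the second and third types have posterior probability $O(u)$. If $U=V=0$, their posterior probabilities differ by $O(u)$. In both cases the first type has posterior probability at least $c$.

Averaging over the other types gives $|\bar P_a-\bar Q_a|\le Cu^2/N$ and $\bar P_a,\bar Q_a\ge c/N$. For the last point, $\mathbb E(\bar P_M-\bar Q_M)^2\le\mathbb E(P_M-Q_M)^2\le Mu^2/N^2\le1/N$. Therefore

$$\mathbb E\,G^*(\bar P,\bar Q)\le\mathbb E\,h^2(\bar P,\bar Q)=O\Big(\frac{Mu^4+1}N\Big)=O\Big(\frac{T^4/M^3+1}N\Big)=o(\tau).$$

By (1), exact recovery is impossible. ∎
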